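\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mirk}{\textsf{mirk}}
\newcommand{\marg}{\textsf{marg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Note on Realizing Pairwise Margins\\ with Few Binary Clusterings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering aggregation depends on its input only through the pairwise margins: for each two elements, the number of input clusterings that join them minus the number that separate them. We ask how many binary clusterings of $n$ elements are needed to produce prescribed margins exactly. Let $m^*$ be the answer when fractional multiplicities are allowed. We show that every number $m\ge(1+\varepsilon)m^*+O_\varepsilon(n\log n)$ of clusterings works, provided that it satisfies two necessary congruences. The order $n\log n$ is optimal. As consequences, the cut function of every $n$-vertex graph is expressed exactly by $O(n\log n)$ binary clusterings, and we determine the least size of a partial Hadamard matrix that extends a given sign matrix, up to a constant factor and an additive $O(n\log n)$.
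\end{abstract}

\section{Introduction}

Different attributes of the same data usually suggest different clusterings. In clustering aggregation one reconciles them by looking for a clustering with the smallest total \emph{Mirkin distance} to the given ones, where the Mirkin distance counts the pairs of elements that are joined in one clustering and separated in the other. Chen, Hermelin, and Sorge~\cite{CHS} studied the binary case, in which all clusterings have at most two clusters.

Their hardness proof rests on a gadget, used earlier by D\"ornfelder et al.~\cite{DGKW}, that consists of $O(n)$ binary clusterings of $n$ elements. Each pair is joined by exactly half of them. Call the number of clusterings that join a pair, minus the number that separate it, the \emph{margin} of the pair. The gadget is then a \emph{perfect tie}: all margins are zero. The reduction modifies and stacks such gadgets in order to change some margins while leaving all others untouched. Up to an additive constant, the margins are all that the objective function sees.

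This suggests the following question. Suppose that we prescribe all $\binom n2$ margins, not necessarily as zero. How many binary clusterings does it take to produce them exactly?

There are two evident obstacles. First, the margins and the number $m$ of clusterings satisfy congruences modulo two and four. Second, $m$ is at least the optimum $m^*$ of the linear program in which clusterings may have fractional multiplicities. We show that little else stands in the way.

\paragraph{Our contributions}
Our main result (Theorem~\ref{thm:main}) is that for every $\varepsilon>0$ there is a constant $C$ such that the prescribed margins are produced by exactly $m$ binary clusterings whenever the congruences hold and
\[
 m\ \ge\ (1+\varepsilon)\,m^*+C\,n\log n .
\]
No assumption is made on the size or the structure of the margins. The additive term is far below the number $\binom n2$ of equations that have to hold. It is also best possible: some margins with $m^*\le n$ require $\Omega(n\log n)$ clusterings (Theorem~\ref{thm:lower}). Geometrically, shrink the $m$-th dilate of the cut polytope towards its center by any fixed factor. Then $\Theta(n\log n)$ is the threshold for $m$ beyond which all remaining points that satisfy the congruences are sums of $m$ vertices.

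In the second part we derive three consequences. The cut function of every graph is, up to a fixed factor and an additive constant, the Mirkin objective of $O(n\log n)$ binary clusterings. Every collection $S$ of binary clusterings, viewed as a sign matrix, extends to a perfect tie of size $O(\|S\|^2+n\log n)$, while size $\|S\|^2$ is necessary. Finally, every integral $\ell_1$-metric with even triangle perimeters embeds isometrically into a hypercube of small dimension after all distances are increased by a common amount.

\paragraph{Related work}
For rankings in place of clusterings, the question is classical. McGarvey~\cite{McG} showed that every majority relation occurs, and Debord~\cite{Deb} characterized the possible margins. Stearns~\cite{Ste} and Erd\H os and Moser~\cite{EM} showed that $\Theta(n/\log n)$ rankings are needed for the worst majority relation. Nehring and Pivato~\cite{NP} studied the corresponding problem in judgement aggregation, where again the signs of the margins are prescribed. McGarvey's method carries over to our setting. Identifying elements of the gadget along a matching affects only the matched pairs, so $O(n^2)$ clusterings produce a positive multiple of any adjacency matrix. We are not aware of an earlier near-linear bound for exact margins, even in this special case.

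Prescribing $m$ and the margins is the same as prescribing all Hamming distances among $n$ binary words of length $m$. Deza and Laurent~\cite{DL} give an extensive account of such hypercube embeddings. In their terminology, our congruences describe the cut lattice.

Perfect ties are the transposes of partial Hadamard matrices. For these, algebraic constructions do better than our general bound, reaching $n+O(n^{3/4})$ clusterings~\cite{You}. The Fourier-analytic approach of de Launey and Levin~\cite{dLL} counts perfect ties asymptotically, and Davis~\cite{Dav} has extended it to $m/n^3\to\infty$. Kuperberg, Lovett, and Peled~\cite{KLP} developed a general method of this kind for exact designs. Our theorem gives no asymptotic formula, but it does show that there are $2^{(1-o(1))mn}$ perfect ties as soon as $4\mid m$ and $m/(n\log n)\to\infty$.

\paragraph{Remarks}
The proof borrows several ideas. We round a fractional solution coordinate by coordinate and pass each rounding error on to later coordinates, as in Babai's nearest-plane algorithm~\cite{Bab} and the Gram--Schmidt walk~\cite{BDGL}. To keep these errors bounded we use the lifting and rearrangement method with which Guo, Fang, and Lu~\cite{GFL} proved the Koml\'os conjecture. We combine it with the device of Karingula and Lovett~\cite{KL} of retaining the means of auxiliary coordinates, and with the cosine density of Smirnov and Vershynin~\cite{SV}. Variants of the method with a quadratic energy, as here, are due to Bandeira and to Jain (see~\cite{KL}). We need a version with feedback that rounds several coordinates at once, and we prove it in full (Lemma~\ref{lem:round}). The random process in Lemma~\ref{lem:sparse} is modeled on reverse iterative volume sampling~\cite{DW}. Our results are existence statements; we do not claim a polynomial-time construction.

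\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge3$, $[n]=\{1,\dots,n\}$, and logarithms are binary. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix. We encode a binary clustering of $[n]$ as a \emph{string} $s\in\{\pm1\}^n$; constant strings are allowed. A collection $S$ of $m$ strings, possibly with repetitions, is identified with the $m\times n$ matrix that has these strings as rows. Its \emph{margin matrix} is
\[
 \marg(S)=S^{\top}S-mI=\sum_{s\in S}(ss^{\top}-I).
\]
The total Mirkin distance from a string $x$ to $S$ equals
\begin{equation}\label{eq:mirk}
 \mirk(x,S)=\frac12\sum_{u<v}\bigl(m-\marg(S)_{uv}\,x[u]\,x[v]\bigr).
\end{equation}

A \emph{target} is a real symmetric $n\times n$ matrix $W$ with zero diagonal, and $S$ \emph{realizes} $W$ if $\marg(S)=W$. An integer $m$ \emph{fits} $W$ if $W$ is integral and, for all distinct $u,v,w$,
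\[
 W_{uv}\equiv m \pmod 2\qquad\text{and}\qquad W_{uv}+W_{vw}+W_{uw}\equiv-m\pmod 4 .
\]
A single string contributes $\pm1$ to each pair and $3$ or $-1$ to each triangle. Hence, if $m$ strings realize $W$, then $m$ fits $W$. Moreover, $m$ is then at least the \emph{fractional size}
\[
 m^*(W)=\min\Bigl\{\sum_{s}\lambda_s \;:\; \lambda_s\ge0,\ \sum_{s\in\{\pm1\}^n}\lambda_s(ss^{\top}-I)=W\Bigr\}.
\]
The function $m^*$ is subadditive and positively homogeneous.

Let $n'$ be the power of two with $n\le n'<2n$, and let $H$ consist of $n$ columns of the Sylvester Hadamard matrix of order $n'$. This is the gadget of~\cite{CHS}; it satisfies $H^{\top}H=n'I$. By adding its rows with equal weights, we can raise the total weight of a fractional realization of $W$ to any value above $m^*(W)$.

The second part of the next lemma is a standard use of Krivine's rounding~\cite{Kri}.

\begin{lemma}\label{lem:frac}
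(1) For each string $s$ we have $m^*(I-ss^{\top})\le 2n$. (2) For each target $W$ we have $m^*(W)\le2\|W\|$.
\end{lemma}

\begin{proof}
(1) Change the signs of columns of $H$ so that the first row becomes $s$. The other rows realize $I-ss^{\top}$.

(2) Let $W\neq0$ and $A=\pi W/(4\|W\|)$. The operator norm is submultiplicative for the entrywise product. By the power series of the sine, the matrix $(\sin A_{uv})$ thus has norm at most $\sinh(\pi/4)<1$. So $I+(\sin A_{uv})$ is the covariance matrix of a centered Gaussian vector. The sign string $s$ of this vector satisfies $\E\,s[u]s[v]=\frac2\pi A_{uv}=W_{uv}/(2\|W\|)$ for $u\ne v$.
\end{proof}

\section{Realizing Margins with Few Strings}

In this section we prove the upper bound. The plan is to find a real matrix with entries strictly between $-1$ and $1$ whose columns have the prescribed inner products, and then to replace its columns one at a time by sign vectors without changing any of these inner products. Each new column will be $L$ coordinates longer than its predecessor. The additional coordinates give room to compensate rounding errors. The cost of compensation will grow like a harmonic sum divided by $L$, so $L=O(\log n)$ suffices. At the end we fill up the short columns.

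We fix a number $\eta\in(0,1/20]$; all constants in this section may depend on it.

\paragraph{Rounding with feedback}
Let $[N]$ be partitioned into consecutive \emph{blocks} $B_1,\dots,B_T$. We regard $\R^{B_t}$ as a subspace of $\R^N$, and we let $E_t$ be the space of vectors supported on $B_t\cup\dots\cup B_T$, with $E_{T+1}=\{0\}$.

\begin{lemma}\label{lem:round}
There are constants $c_1,c_2,\ldots\in(0,1]$ with the following property. For each $t\in[T]$, let $V_t\ne\{0\}$ be a subspace of $\R^{B_t}$, and let $F_t\colon V_t\to E_{t+1}$ be linear with $\|F_t\|\le c_{|B_t|}$. Let $z\in\R^N$ satisfy $\|z\|_\infty\le1-2\eta$. Then there are $o_t\in V_t$ such that, for each $t$, the restriction $p_t$ of $z+\sum_{i<t}(o_i+F_io_i)$ to $B_t$ satisfies
\begin{enumerate}
\item[(1)] $\|p_t\|_\infty\le1-\eta$, and
\item[(2)] $p_t+o_t$ is a vertex of the polytope $(p_t+V_t)\cap[-1,1]^{B_t}$.
\end{enumerate}
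\end{lemma}

\begin{proof}
For $t=T+1,T,\dots,1$, put $j=T+1-t$ and $\Omega=(0,1)^j$. We construct a bounded Borel map $\Lambda\colon\Omega\to\R^{2j}$, a bounded Borel function $\psi\ge0$ on $E_t\times\Omega$ with $\int\psi^2=1$, and a compact convex set $P\subseteq E_t\times\R^{2j}$ such that
\begin{enumerate}
\item[(a)] $(x,\Lambda(\omega))\in P$ whenever $\psi(x,\omega)>0$,
\item[(b)] under the density $\psi^2$, the mean of $x$ is the projection of $z$ onto $E_t$, and
\item[(c)] $\|\psi(\cdot+u,\cdot)-\psi\|_{L^2}\le\frac{\pi}{2\eta}\|u\|$ for all $u\in E_t$.
\end{enumerate}
Let $\bar\Lambda$ be the mean of $\Lambda$ under $\psi^2$, and let $K_t=\{x:(x,\bar\Lambda)\in P\}$. For $t\le T$ we also ensure the following.
\begin{enumerate}
\item[(d)] If $(p,x)\in K_t$ with $p\in\R^{B_t}$ and $x\in E_{t+1}$, then $\|p\|_\infty\le1-\eta$, and some vertex $p+o$ of $(p+V_t)\cap[-1,1]^{B_t}$ satisfies $x+F_to\in K_{t+1}$.
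\end{enumerate}
By (a), (b), and convexity we have $z\in K_1$. The lemma then follows by applying (d) for $t=1,\dots,T$.

For $t=T+1$, all spaces are single points of measure one, and we take $\psi=1$. Now let $\Lambda,\psi,P$ be given for $t+1$. Write $V=V_t$, $F=F_t$, and $b=|B_t|$.

Let $\nu$ be the uniform distribution on the ball of radius $r$ about the origin in $V$. For $\alpha\in(0,1)$ define $q(\alpha)$ by $\nu\{s:\ip se\le q(\alpha)\}=\alpha$, where $e\in V$ is a unit vector; the choice of $e$ is irrelevant. Let $q^{\pm}=\max(\pm q,0)$. By symmetry, $q^+$ and $q^-$ have the same integral $\rho$ over $(0,1)$. We choose $r$ so that $\rho=4b/\eta+1$. This $r$ depends only on $\eta$, $b$, and $\dim V$. We choose $c_b\le1$ so that $c_b\le\eta^2/(4\pi r^2)$ for each of the $b$ possible dimensions.

Let $\varphi(x,\omega,\cdot)$ be the nonincreasing rearrangement of $s\mapsto\psi(x+Fs,\omega)$ with respect to $\nu$. That is, $\varphi$ is the nonnegative Borel function on $E_{t+1}\times\Omega\times(0,1)$ determined by
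\[
 \varphi(x,\omega,\alpha)>\lambda\iff\nu\{s:\psi(x+Fs,\omega)>\lambda\}>\alpha\qquad(\lambda\ge0).
\]
We have $\int\varphi(x,\omega,\alpha)^2\,d\alpha=\int\psi(x+Fs,\omega)^2\,d\nu(s)$. Since $\nu$ is centered, $\varphi^2$ is a probability density under which $x$ and $\Lambda$ have the same means as under $\psi^2$. By the Hardy--Littlewood inequality, rearrangement does not increase $L^2$-distances. Hence $\varphi$ satisfies (c) for $u\in E_{t+1}$.

For the same reason, regarding $\psi$ as constant in $\alpha$, we have
\[
 \|\varphi-\psi\|_{L^2}^2\le\int\|\psi(\cdot+Fs,\cdot)-\psi\|_{L^2}^2\,d\nu(s)\le\Bigl(\frac{\pi rc_b}{2\eta}\Bigr)^2 .
\]
Thus $\|\varphi^2-\psi^2\|_{L^1}\le\pi rc_b/\eta$ by Cauchy--Schwarz. As $0\le q^\pm\le r$, the means $\rho^\pm$ of $q^\pm(\alpha)$ under $\varphi^2$ satisfy
\begin{equation}\label{eq:rho}
 |\rho^\pm-\rho|\le\pi r^2c_b/\eta\le\eta/4 .
\end{equation}

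Let $P'$ be the set of all $(x,\ell,a^+,a^-)$ with $a^\pm\in[0,r]$ for which the closed convex set
\[
 D(x,\ell)=\{s\in V:(x+Fs,\ell)\in P\}
\]
contains a closed ball of radius $a^+$ whose center has norm at most $a^-$. The set $P'$ is compact. It is convex because a convex combination of two balls is the ball with the combined center and the combined radius.

\begin{claim}\label{cl:support}
If $\varphi(x,\omega,\alpha)>0$, then $(x,\Lambda(\omega),q^+(\alpha),q^-(\alpha))\in P'$.
\end{claim}
\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
By (a), the set $D=D(x,\Lambda(\omega))$ has $\nu(D)>\alpha$. So $D$ lies in no half-space $\{s:\ip se\le q(\alpha)\}$ with $\|e\|=1$. If $q(\alpha)\ge0$, then $D$ contains the ball of radius $q(\alpha)$ about the origin, since separating a missing point from $D$ would give such a half-space. If $q(\alpha)<0$, then $D$ meets the ball of radius $|q(\alpha)|$ about the origin, since separating this ball from $D$ would give such a half-space.
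\end{proof}

Let $g(a)=\eta^{-1/2}\cos(\pi a/(2\eta))$ for $|a|\le\eta$, and $g(a)=0$ otherwise. Then $\|g\|_{L^2}=1$ and $\|g(\cdot+a)-g\|_{L^2}\le|a|\,\|g'\|_{L^2}=\pi|a|/(2\eta)$. The objects for $t$ are the map $(\Lambda,q^+,q^-)$, the function
\[
 (p,x,\omega,\alpha)\mapsto\varphi(x,\omega,\alpha)\prod_{i\in B_t}g(p[i]-z[i]),
\]
and the set $\prod_{i\in B_t}[z[i]-\eta,z[i]+\eta]\times P'$. Property (a) follows from Claim~\ref{cl:support}, and (b) holds since $g$ is even. For nonnegative functions $f_1,f_2,g_1,g_2$ of norm one we have
\[
 1-\ip{f_1}{f_2}\ip{g_1}{g_2}\le(1-\ip{f_1}{f_2})+(1-\ip{g_1}{g_2}).
\]
So squared $L^2$-distances are subadditive under such tensor products, which gives (c).

It remains to show (d). Let $(p,x)\in K_t$. Clearly $\|p\|_\infty\le1-\eta$. By~\eqref{eq:rho}, there is $s_0\in V$ with $\|s_0\|\le\rho+\eta/4$ such that $x+Fs\in K_{t+1}$ for all $s\in V$ with $\|s-s_0\|\le\rho-\eta/4$. The polytope $\{o\in V:p+o\in[-1,1]^{B_t}\}$ contains the ball of radius $\eta$ about the origin in $V$. Hence it has a vertex $o$ with $\ip o{s_0}\ge\eta\|s_0\|$. Since $\|o\|^2\le4b$, the choice of $\rho$ gives
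\[
 \|o-s_0\|^2\le4b+(\|s_0\|-\eta)^2\le4b+(\rho-3\eta/4)^2\le(\rho-\eta/4)^2 .
\]
Thus $x+Fo\in K_{t+1}$.
\end{proof}

\paragraph{Rounding one column after another}
Fix an even constant $d$ and an even number $L=O(\log n)$ with $L>d$ such that
\begin{equation}\label{eq:dL}
 \frac5d\le c_1^2\qquad\text{and}\qquad\frac{16d\,(1+\ln n)}{\eta^2L}\le\min\Bigl(\frac1d,\;c_d^2\Bigr).
\end{equation}
A \emph{system} consists of an even number $N\geq 0$, a subspace $U\subseteq\R^N$, and a partition of $[N]$ into consecutive blocks of the following two kinds.
\begin{itemize}
\item A \emph{single} block $B_t$ has one coordinate, and $V_t=\R^{B_t}$.
\item A \emph{closing} block $B_t$ has $d$ coordinates, and $V_t$ consists of the vectors in $\R^{B_t}$ with sum zero. The block comes with a \emph{witness}: an integer vector in $U$ with even coordinate sum that equals $1$ on $B_t$ and $0$ on all later blocks.
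\end{itemize}
A \emph{compensation} of $s\in V_t$ is a vector $w\in E_{t+1}$ with $s+w\perp U$. The \emph{cost} of $B_t$ is the least $h\in[0,\infty]$ such that every $s\in V_t$ has a compensation $w$ with $\|w\|^2\le h\|s\|^2$; it is infinite if some $s$ has none. A \emph{start vector} is a vector $z\in U$ with $\|z\|_\infty\le1-2\eta$ whose inner product with each witness is an even integer.

Given $y\in\{\pm1\}^N$, we \emph{extend the system by $y$} as follows. Append $L$ coordinates, forming $L-d$ single blocks followed by one closing block. Let $\hat y$ be $y$ followed by $L$ ones. Pad all old vectors with zeros, replace $U$ by $U+\R\hat y$, and make $\hat y$ the witness of the new closing block. Its coordinate sum is even because $N+L$ is even. The new closing block has cost $0$. Each new single block has cost at most $1/d$, since it can be compensated uniformly on the new closing block.

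\begin{lemma}\label{lem:extend}
Let $z$ be a start vector of a system in which each block $B_t$ has cost at most $c_{|B_t|}^2$. Then there is $y\in\{\pm1\}^N$ with $y-z\perp U$ such that extending by $y$ raises the cost of each old block $B_t$ by at most $16d/(\eta^2\tau_t)$. Here $\tau_t$ is the number of coordinates after $B_t$ in the extended system.
\end{lemma}

\begin{proof}
For $s\in V_t$, let $F_ts$ be the shortest compensation of $s$. The map $F_t$ is linear, its norm is at most $c_{|B_t|}\le1$, and its image is orthogonal to $U^\perp\cap E_{t+1}$. Let
\[
 A_t=\{s+F_ts:s\in V_t\}\subseteq U^\perp\cap E_t .
\]
Then $A_t$ is orthogonal to $U^\perp\cap E_{t+1}$ as well. Hence $U,A_1,\dots,A_T$ are pairwise orthogonal. Apply Lemma~\ref{lem:round}, and put $\delta_t=o_t+F_to_t\in A_t$ and $y=z+\sum_t\delta_t$. Then $y-z\perp U$, and $y$ equals $p_t+o_t$ on $B_t$.

We show by induction on $t$ that $y$ has entries $\pm1$ on $B_t$. For a single block this is immediate. Let $B_t$ be a closing block with witness $a$. The number $\ip ya=\ip za$ is even. By induction, the earlier blocks contribute to it an integer of the same parity as the sum of the entries of $a$ on these blocks. This sum is even, because $d$ and the coordinate sum of $a$ are even. So the entries of $y$ on $B_t$ have an even sum. Since they form a vertex of a hyperplane section of the cube, at least $d-1$ of them are $\pm1$. The remaining one is then an odd integer in $[-1,1]$, as required.

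To bound the new cost of $B_t$, let $k$ be the vector $\sum_{i>t}\delta_i$ followed by $L$ ones. It is supported after $B_t$, and it is orthogonal to $U$ and to the image of $F_t$. Each entry of $o_i$ on $B_i$ has absolute value at least $\eta$, because $\|p_i\|_\infty\le1-\eta$. By orthogonality and $z\in U$ we obtain
\[
 \ip{\hat y}{k}=\|k\|^2=L+\sum_{i>t}\|\delta_i\|^2\ge\eta^2\tau_t .
\]
For $s\in V_t$, let $\xi=\ip{\hat y}{s+F_ts}$. Again by orthogonality, $\xi=\ip{\delta_t}{s+F_ts}$, and so
\[
 \xi^2\le2\|o_t\|^2\cdot2\|s\|^2\le16d\,\|s\|^2 .
\]
The vector $F_ts-\xi k/\|k\|^2$ is a compensation of $s$ in the extended system. Its squared norm is $\|F_ts\|^2+\xi^2/\|k\|^2$, which proves the bound.
\end{proof}

Call a system \emph{fresh} if its single blocks have cost at most $4/d$ and its closing blocks have cost~$0$.

\begin{proposition}\label{prop:stair}
Let $z_1,\dots,z_n$ be start vectors of a fresh system on $N$ coordinates such that $\ip{z_u}{z_v}$ is an even integer for all $u\ne v$. Then there are $y_1,\dots,y_n\in\R^{N+nL}$ such that
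\begin{enumerate}
\item[(1)] $y_v$ has entries $\pm1$ on the first $N+vL$ coordinates and $0$ on the others, and
\item[(2)] $\ip{y_u}{y_v}=\ip{z_u}{z_v}$ for all $u\ne v$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $v=1,\dots,n$, apply Lemma~\ref{lem:extend} to $z_v$, extend the system, and let $y_v$ be the resulting vector $\hat y$. We check that the lemma is applicable each time.

Fix a block. In the $i$-th extension for which it is an old block, at least $iL$ coordinates follow it. So its cost grows in total by at most $\sum_{i=1}^n16d/(\eta^2iL)$. By~\eqref{eq:dL}, single blocks always have cost at most $5/d\le c_1^2$, and closing blocks always have cost at most $c_d^2$.

Next let $u<v$. Since $z_v$ lies in the initial subspace, we have $y_u-z_u\perp z_v$. Thus $\ip{y_u}{z_v}=\ip{z_u}{z_v}$ is even, and $z_v$ is still a start vector in step $v$. In that step $y_u$ lies in the current subspace. Hence $\ip{y_u}{y_v}=\ip{y_u}{z_v}=\ip{z_u}{z_v}$.
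\end{proof}

\paragraph{Finding the start vectors}
A fractional realization may involve quadratically many strings. We first compress it to a real matrix with few rows, keeping the inner products exact. We use the following form of Freedman's inequality~\cite{Fre}. If the increments of a martingale are at most $\beta$ in absolute value and their conditional variances always sum to at most $\beta$, then its final value differs from its initial value by $\eta$ or more with probability at most $2\exp(-\eta^2/(4\beta))$.

\begin{lemma}\label{lem:sparse}
There is a constant $C_1$ such that the following holds for every integer $M\ge C_1n\log n$ and every target $W$ with $m^*(W)\le(1-9\eta)M$. Some real $M\times n$ matrix $Z$ with entries of absolute value at most $1-2\eta$ satisfies $(Z^{\top}Z)_{uv}=W_{uv}$ for all $u\ne v$.
\end{lemma}

\begin{proof}
We may assume that $\eta M\ge8n$. Let $\lambda=(1-8\eta)M$ and $G=W+\lambda I$. Since $W+m^*(W)I$ is positive semidefinite, we have $G\succeq\eta MI$. Moreover, $G=\sum_s\lambda_sss^{\top}$ for nonnegative weights of total $\lambda$. By Carath\'eodory's theorem we may assume that at most $n^2$ weights are nonzero. Split each term into $\lceil n^2\lambda_s\rceil$ equal parts. This gives
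\[
 G=\sum_{i=1}^{N_0}x_ix_i^{\top},\qquad\|x_i\|_\infty\le1/n,\qquad M\le N_0\le n^2(\lambda+1).
\]

Initially all $x_i$ are \emph{active}. We deactivate one vector per step until $M$ are left, and we maintain that $x_jx_j^\top$ sums to $G$ over the active vectors. We also maintain a scale $\sigma$, initially $1$, and we write $X_{iv}=n\,x_i[v]/\sigma$ for all $i\in[N_0]$ and $v\in[n]$. The process \emph{fails}, and is stopped, as soon as $|X_{iv}|>1+\eta$ for some $i,v$. When $N$ vectors are active, the scale will satisfy $\sigma^2\le(N_0-n)/(N-n)$. Unless the process has failed, we then have
\begin{equation}\label{eq:entries}
 x_i[v]^2\le(1+\eta)^2\,\frac{\lambda+1}{N-n}\le\frac{4M}N\qquad\text{and}\qquad\ell_i:=x_i^{\top}G^{-1}x_i\le\frac{4n}{\eta N}\le\frac12 .
\end{equation}

A step is as follows. For active $j$, let $\gamma_j=1-\ell_j+\sqrt{1-\ell_j}\ge1$, and let $\Gamma$ be the sum of these numbers. The active $\ell_j$ sum to $n$, so $\Gamma\ge2(N-n)\ge N$. Choose an active index $j$ with probability $\gamma_j/\Gamma$ and deactivate it. Apply the linear map
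\[
 T_j=I+\gamma_j^{-1}x_jx_j^{\top}G^{-1}
\]
to all $N_0$ vectors, and multiply $\sigma$ by $1+1/\Gamma$.

Since $1+\ell_j/\gamma_j=(1-\ell_j)^{-1/2}$, we have $T_j(G-x_jx_j^{\top})T_j^{\top}=G$; this is seen directly in coordinates in which $G=I$. The bound on $\sigma$ persists because $(1+1/\Gamma)^2\le(N-n)/(N-n-1)$.

The step replaces $X_{iv}$ by $(X_{iv}+\xi)/(1+1/\Gamma)$, where $\xi=\gamma_j^{-1}(x_j^{\top}G^{-1}x_i)X_{jv}$. Conditionally on the past, and with sums over the active indices,
\[
 \E\,\xi=\frac1\Gamma\sum_j(x_j^{\top}G^{-1}x_i)X_{jv}=\frac{X_{iv}}\Gamma,\qquad
 \E\,\xi^2\le\frac4\Gamma\sum_j(x_j^{\top}G^{-1}x_i)^2=\frac{4\ell_i}\Gamma\le\frac{16n}{\eta N^2}.
\]
Also $|\xi|\le2\sqrt{\ell_i\ell_j}\le8n/(\eta M)$. So $X_{iv}$ is a martingale with increments $(\xi-\E\xi)/(1+1/\Gamma)$. It starts in $[-1,1]$, and Freedman's inequality applies with $\beta=16n/(\eta M)$. There are at most $n^3M$ pairs $(i,v)$. The process thus fails with probability at most $2n^3M\exp(-\eta^3M/(64n))$, which is less than one if $C_1$ is large.

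Take a run that does not fail, and let the final active vectors be the rows of $Z$. Then $Z^{\top}Z=G$. By~\eqref{eq:entries}, the squared entries of $Z$ are at most
\[
 (1+\eta)^2\,\frac{\lambda+1+n}{M}\le(1+3\eta)(1-7\eta)\le(1-2\eta)^2 .\qedhere
\]
\end{proof}

Next we turn $Z$ into a fresh system. Scaled copies of the gadget $H$ supply the compensations.

\begin{lemma}\label{lem:fresh}
There is a constant $C_2$ such that the following holds. Let $Z$ be an $M\times n$ matrix, $M\ge n$, with entries of absolute value at most $1-2\eta$, such that $W_{uv}=(Z^{\top}Z)_{uv}$ is an even integer for all $u\ne v$. Then, for every even $N\ge M+C_2n\log M$, some fresh system on $N$ coordinates has start vectors $z_1,\dots,z_n$ with $\ip{z_u}{z_v}=W_{uv}$ for all $u\ne v$.
\end{lemma}

\begin{proof}
Let $b$ be the power of two with $8M\le b<16M$. Write $b^2=2^J$ and $Q=2b^2$. We construct an integer matrix $X$ with columns $X_1,\dots,X_n$ from five consecutive groups of rows. At any stage, the \emph{deficit} of a pair $u<v$ is $Q^2W_{uv}-\ip{X_u}{X_v}$.

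\begin{description}
\item[Group 1.] Take $QZ$ and round each entry towards zero. Each deficit is now an integer of absolute value at most $2MQ=4Mb^2$.

\item[Group 2.] For $u=1,\dots,n$ in turn, add three rows. They are zero in the columns before $u$, and they have the entries $1,b,b^2$ in column $u$. In each column $v>u$ they contain the three base-$b$ digits of the current deficit of $u,v$, each taken with the sign of the deficit. Three digits suffice, since this deficit has absolute value at most $4Mb^2+3nb^2<b^3$. The deficit of $u,v$ becomes zero, and later rows of the group do not change it.

\item[Group 3.] For each $v$, add four rows that are zero outside column $v$. Their entries are chosen last, so that the final value of $\|X_v\|^2$ is divisible by $2Q$. By Lagrange's four-square theorem, entries between $0$ and $\sqrt{2Q}=2b$ suffice. Add also as many zero rows as are needed for a final total of $N$ rows.

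\item[Group 4.] For $j=J,J-1,\dots,0$, add a \emph{layer} consisting of $d$ copies of $2^jH$. Then, for $j=J,J-1,\dots,0$, add a layer consisting of $d$ copies of $2^jI$.

\item[Group 5.] For each $v$, add $d$ copies of the $v$-th unit row.
\end{description}
Apart from the zero rows, this makes $M+O(n\log M)$ rows, which determines $C_2$. Groups 3, 4, and 5 each have orthogonal columns, so all deficits remain zero.

Let $U$ be the column space of $X$. The rows of Groups 1 to 4 are single blocks. The $d$ rows for $v$ in Group 5 form a closing block with witness $X_v$, whose coordinate sum is even because $\|X_v\|^2$ is even. Put $z_v=X_v/Q$. All entries of $X$ have absolute value at most $(1-2\eta)Q$. The numbers $\ip{z_u}{X_v}=QW_{uv}$ for $u\ne v$ and $\ip{z_v}{X_v}=\|X_v\|^2/Q$ are even. So the $z_v$ are start vectors with the required inner products.

A closing block consists of equal rows and thus has cost $0$. Consider a single block with row $a^{\top}$. If some later rows form a matrix $R$ with $R^{\top}R=\mu I$, then $-Ra/\mu$, placed on these rows, compensates the unit vector of the block. So the cost is at most $\|a\|^2/\mu$. For Groups 1 to 3 we use the first layer of Group 4, where $\|a\|^2\le nQ^2$ and $\mu=dn'Q^2/4$. For each layer of Group 4 we use the next layer, and for the last layer we use Group 5. In every case $\|a\|^2/\mu\le4/d$.
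\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is a constant $C$ such that the following holds for all $n\geq3$ and all $n\times n$ targets $W$. If $m$ fits $W$ and
\[
 m\ge(1+\varepsilon)\,m^*(W)+C\,n\log n,
\]
then some collection of exactly $m$ strings realizes $W$.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon\le1$. Let $\eta=\varepsilon/20$, and let $C$ be sufficiently large. Let $r\in\{1,2,3,4\}$ be congruent to $m$ modulo four.

\begin{claim}\label{cl:parity}
There is a collection $S_0$ of $r$ strings such that all entries of $W-\marg(S_0)$ are divisible by four.
\end{claim}
\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
Subtract from $W$ the margins of $r-1$ constant strings. The remaining off-diagonal entries are odd, and all triangle sums are congruent to $-1$ modulo four. Let $\sigma_{uv}\in\{\pm1\}$ be the residues of these entries modulo four. On each triangle they sum to $3$ or $-1$, so their product is $1$. The string with $s[1]=1$ and $s[v]=\sigma_{1v}$ for $v>1$ therefore satisfies $s[u]s[v]=\sigma_{uv}$ for all $u\ne v$. We take it as the $r$-th string.
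\end{proof}

Let $W'=(W-\marg(S_0))/2$ and $m'=(m-r)/2$. The number $m'$ and all entries of $W'$ are even. By Lemma~\ref{lem:frac}(1), we have $m^*(W')\le m^*(W)/2+4n$. Put $M=\lfloor(1-\eta)m'\rfloor$ and $N=m'-nL$. Since $(1-\varepsilon/2)(1+\varepsilon)\ge1$ and $C$ is large,
\[
 (1-9\eta)M\ge(1-\varepsilon/2)\,m'-1\ge m^*(W').
\]
Moreover, for large $C$ we have $M\ge C_1n\log n$ and $nL+C_2n\log m'\le\eta m'$. The latter gives $N\ge M+C_2n\log M$.

We apply Lemma~\ref{lem:sparse}, Lemma~\ref{lem:fresh}, and Proposition~\ref{prop:stair} to $W'$, in this order. The result is an $m'\times n$ matrix $Y$ with $(Y^{\top}Y)_{uv}=W'_{uv}$ for $u\ne v$. Its column $v$ has entries $\pm1$, except for zeros in the last $(n-v)L$ rows.

To fill these zeros, apply Proposition~\ref{prop:stair} once more, now to the system without coordinates and to zero start vectors. It yields pairwise orthogonal vectors $f_1,\dots,f_n$, where $f_i$ has entries $\pm1$ on the first $iL$ coordinates and zeros elsewhere. Let $f_0=0$. Let $\widetilde Y$ be the matrix whose column $v$ is $f_{n-v}$, padded with zeros to length $m'$ and then reversed. Its columns are orthogonal, and it has entries $\pm1$ exactly where $Y$ has zeros.

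Thus $Y+\widetilde Y$ and $Y-\widetilde Y$ are sign matrices, and
\[
 (Y+\widetilde Y)^{\top}(Y+\widetilde Y)+(Y-\widetilde Y)^{\top}(Y-\widetilde Y)=2Y^{\top}Y+2\widetilde Y^{\top}\widetilde Y .
\]
Their $2m'=m-r$ rows hence realize $2W'$. Together with $S_0$ they realize $W$.
\end{proof}

\section{A Lower Bound on the Number \boldmath$m$ of Strings and Applications}

We first show that the additive term in Theorem~\ref{thm:main} cannot be replaced by $o(n\log n)$, even if $1+\varepsilon$ is replaced by an arbitrarily large constant. The argument is a count in the manner of Stearns~\cite{Ste}.

\begin{theorem}\label{thm:lower}
For each $n$ there is a target $W$ with $m^*(W)\le n$ such that every multiple of four fits $W$, but every collection that realizes $W$ has at least $(\frac14-o(1))\,n\log n$ strings.
\end{theorem}

\begin{proof}
Let $K=\lfloor c\sqrt n\rfloor$ for a small constant $c>0$. Choose the entries of $W$ above the diagonal independently and uniformly from $\{-4K,-4K+4,\dots,4K\}$. Every multiple of four fits $W$. By the standard bound for random symmetric matrices~\cite[Section~4.4]{Ver}, we have $\E\|W\|=O(K\sqrt n)$. If $c$ is small, then at least half of the choices satisfy $\|W\|\le n/2$, and hence $m^*(W)\le n$ by Lemma~\ref{lem:frac}(2).

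There are fewer than $2^{mn+1}$ collections of at most $m$ strings. If they realize all these targets, then $mn+2\ge\binom n2\log(2K+1)$, which gives the bound.
\end{proof}

By Lemma~\ref{lem:frac}(2), Theorem~\ref{thm:main} with $\varepsilon=1/2$ has the following special case, whose hypothesis is easy to test.

\begin{corollary}\label{cor:spectral}
There is a constant $C$ such that, if $m$ fits a target $W$ and $m\ge3\|W\|+Cn\log n$, then exactly $m$ strings realize $W$.
\end{corollary}

For example, let $A$ be the adjacency matrix of any graph on $[n]$. Then $O(n\log n)$ strings realize $-4A$. By~\eqref{eq:mirk}, the total Mirkin distance from a string $x$ to these strings is a constant minus four times the number of edges cut by $x$.

\paragraph{Completing a collection to a perfect tie}
Suppose that a collection $S$ of $t$ strings is part of a perfect tie of size $m$. Then $S^{\top}S\preceq mI$, so $m\ge\|S\|^2$. This necessary condition is close to sufficient.

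\begin{corollary}\label{cor:tie}
Let $m$ be divisible by four, and let $C$ be as in Corollary~\ref{cor:spectral}.
\begin{enumerate}
\item[(1)] A collection $S$ of $t$ strings extends to a perfect tie of size $m$ if $m\ge t+3\|\marg(S)\|+Cn\log n$. In particular, it does so if $m\ge4\|S\|^2+Cn\log n$.
\item[(2)] For every $\varepsilon\in(0,1)$ there is $C'$ such that, for $m\ge C'n\log n$, at least $2^{(1-\varepsilon)mn}$ matrices in $\{\pm1\}^{m\times n}$ have orthogonal columns.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Since $t$ fits $\marg(S)$, the number $m-t$ fits $-\marg(S)$, and Corollary~\ref{cor:spectral} applies. For the second statement, note that $t\le\|S\|^2$ and that all eigenvalues of $\marg(S)$ lie between $-t$ and $\|S\|^2$.

(2) Let $t=\lfloor(1-\varepsilon/2)m\rfloor$. At least half of all $t\times n$ sign matrices $S$ satisfy $\|\marg(S)\|=O(\sqrt{mn})$~\cite[Section~4.6]{Ver}. If $C'$ is large, then each of them extends by (1). This gives at least $2^{tn-1}\ge2^{(1-\varepsilon)mn}$ distinct matrices.
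\end{proof}

\paragraph{Hypercube embeddings}
A finite metric embeds into $\ell_1$ if and only if it is a nonnegative combination of cut semimetrics. For an embedding into a hypercube, its distances must in addition be integers with even triangle perimeters, and these conditions together are not sufficient~\cite{DL}. They become sufficient after the following shift.

\begin{corollary}\label{cor:cube}
For every $\varepsilon>0$ there is a constant $C$ such that the following holds. Let $\Delta$ be an integral metric on $[n]$ with even triangle perimeters. Suppose that $\Delta$ is a nonnegative combination of cut semimetrics with total weight at most an integer $\sigma$. Then, for every integer $t\ge\varepsilon\sigma+Cn\log n$, there are $n$ binary words of length $\sigma+4t$ such that the Hamming distance between the $u$-th and the $v$-th word is $\Delta_{uv}+2t$ for all $u\ne v$.
\end{corollary}

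\begin{proof}
Let $W$ be the target with $W_{uv}=\sigma-2\Delta_{uv}$ for $u\ne v$. The given cuts, with the remaining weight put on a constant string, show that $m^*(W)\le\sigma$. Since the perimeters are even, $m=\sigma+4t$ fits $W$. By Theorem~\ref{thm:main}, exactly $m$ strings realize $W$. Columns $u$ and $v$ of their matrix differ in $(m-W_{uv})/2=\Delta_{uv}+2t$ positions.
\end{proof}

\section{Conclusion}

Up to a factor $1+\varepsilon$, the worst-case price of using whole binary clusterings instead of fractional ones is an additive $\Theta(n\log n)$. We do not know whether the factor is needed. What is the largest possible difference between the least number of strings that realize a target $W$ and $m^*(W)$?

Our proof of Lemma~\ref{lem:round} is not efficient. Can the strings of Corollary~\ref{cor:spectral} be found in polynomial time? This would make them available as gadgets in reductions.

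Finally, the same question can be asked for clusterings with three or more clusters. There the entries of a column are vertices of a simplex rather than signs, and our way of filling up the short columns would have to be adapted.

\begin{thebibliography}{99}
\small

\bibitem{Bab} L.~Babai. On Lov\'asz' lattice reduction and the nearest lattice point problem. \emph{Combinatorica}, 6:1--13, 1986.

\bibitem{BDGL} N.~Bansal, D.~Dadush, S.~Garg, and S.~Lovett. The Gram--Schmidt walk: A cure for the Banaszczyk blues. \emph{Theory of Computing}, 15(21):1--27, 2019.

\bibitem{CHS} J.~Chen, D.~Hermelin, and M.~Sorge. A note on clustering aggregation for binary clusterings. \emph{Operations Research Letters}, 52:107052, 2024. arXiv:1807.08949.

\bibitem{Dav} D.~Davis. Counting partial Hadamard matrices in the cubic regime. arXiv:2603.30013, 2026.

\bibitem{Deb} B.~Debord. Caract\'erisation des matrices des pr\'ef\'erences nettes et m\'ethodes d'agr\'egation associ\'ees. \emph{Math\'ematiques et Sciences Humaines}, 97:5--17, 1987.

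\bibitem{dLL} W.~de Launey and D.~A. Levin. A Fourier-analytic approach to counting partial Hadamard matrices. \emph{Cryptography and Communications}, 2:307--334, 2010.

\bibitem{DW} M.~Derezi\'nski and M.~K. Warmuth. Reverse iterative volume sampling for linear regression. \emph{Journal of Machine Learning Research}, 19, 2018.

\bibitem{DL} M.~Deza and M.~Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.

\bibitem{DGKW} M.~D\"ornfelder, J.~Guo, C.~Komusiewicz, and M.~Weller. On the parameterized complexity of consensus clustering. \emph{Theoretical Computer Science}, 542:71--82, 2014.

\bibitem{EM} P.~Erd\H os and L.~Moser. On the representation of directed graphs as unions of orderings. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 9:125--132, 1964.

\bibitem{Fre} D.~A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3:100--118, 1975.

\bibitem{GFL} S.~Guo, E.~X. Fang, and J.~Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

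\bibitem{KL} S.~R. Karingula and S.~Lovett. An elementary proof of the Koml\'os conjecture. arXiv:2609.20979, 2026.

\bibitem{Kri} J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Advances in Mathematics}, 31:16--30, 1979.

\bibitem{KLP} G.~Kuperberg, S.~Lovett, and R.~Peled. Probabilistic existence of regular combinatorial structures. \emph{Geometric and Functional Analysis}, 27:919--972, 2017.

\bibitem{McG} D.~C. McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica}, 21:608--610, 1953.

\bibitem{NP} K.~Nehring and M.~Pivato. Incoherent majorities: The McGarvey problem in judgement aggregation. \emph{Discrete Applied Mathematics}, 159:1488--1507, 2011.

\bibitem{SV} G.~Smirnov and R.~Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.

\bibitem{Ste} R.~Stearns. The voting problem. \emph{American Mathematical Monthly}, 66:761--763, 1959.

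\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{You} C.~Young. An asymptotic form of the Hadamard conjecture. arXiv:2612.12372, 2026.

\end{thebibliography}

\end{document}
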